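# Uniformly Convex Vectorial Integrals for Which a Generic Map of Finite Energy Is a Minimizer

Claude

*Autonomous unpublished manuscript*

For maps from the cube $(0,1)^n$ to $\mathbb R^N$, with $n\ge3$, $N\ge2$ or with $n\ge2$, $N\ge6$, we construct a real analytic, uniformly convex integrand $F(\nabla u)$, subject to no upper growth bound, such that a Baire generic map of finite energy is the only map of finite energy with its boundary values. Minimizers are therefore dense in $H^1$, and a dense set of them have a square integrable stress which is divergence free on no open set. When $N\ge6$ the integrand can be made arbitrarily coercive, so that all these minimizers are Hölder continuous.

The Euler–Lagrange system

$$\operatorname{div}F'(\nabla u)=0 \tag{0.1}$$

of a convex integral $I_F(u):=\int_\Omega F(\nabla u)\,dx$ is an instance of the chain rule

$$\partial(g\circ A)(x)=A^*\partial g(Ax), \tag{0.2}$$

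with $A$ the gradient. In the absence of a qualification condition, (0.2) survives in a limiting form (Penot [13]; see also Thibault [15]), and [13] points to integral functionals as a field of application. For such functionals one may hope that the limit can be removed. If $F$ is smooth, finite everywhere and independent of $x$ and $u$, no constraint is visible, so there seems to be nothing to qualify.

The validity of (0.1) without growth assumptions has been studied at length; see the survey [6], and [2], [3], [8] for the scalar case. For systems with a superlinear convex integrand, (0.1) holds if the boundary datum $u_0$ satisfies $I_F(su_0)<\infty$ for some $s>1$ ([5], [10]). This is itself a qualification condition. For arbitrary data of finite energy, (0.1) is obtained in [4] under $(p,q)$-growth with $q\le np/(n-1)$. The classical counterexamples of Ball and Mizel [1] use integrands depending on $x$ and $u$. The singular minimizers of [9] and [14] do solve (0.1), and the wild solutions produced by convex integration in [12] are not minimizers.

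We show that, without qualification, minimality may carry no information at all. Let $n\ge3$, $N\ge2$, or $n\ge2$, $N\ge6$. We construct a single real analytic integrand with $F''\ge2\,\mathrm{Id}$ for which, in the complete metric space of all maps of finite energy on the cube, *a generic map is the minimizer for its own boundary values*. This goes well beyond the failure of (0.1): every closed necessary condition for minimality is trivial. In particular (0.1) can be false on every open set although $F'(\nabla u)\in L^2$. The left side of (0.2) is then the whole dual space, while the right side is one nonzero point. For $N\ge6$ this occurs already in the plane, and no lower bound on the growth of $F$ prevents it. The planar case with $2\le N\le5$ is left open.

The integrand has steep walls at larger and larger scales, which turn the finiteness of the energy into a hidden constraint. The main task is to carry this constraint from the boundary to the interior by a small perturbation of an *arbitrary* smooth map. Baire's theorem and pyramids are used as in the theory of differential inclusions [7], and lines of zero capacity play a role similar to the one they have in [9]. To our knowledge, the two mechanisms which carry the constraint are new.

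## 1. Preliminaries

Throughout, $\Omega:=(0,1)^n$, $\mathbb M$ is the Euclidean space of real $N\times n$ matrices, and $B_R$ is its closed ball with center $0$ and radius $R$. The spaces $H^1$ and $H^1_0$ consist of maps from $\Omega$ to $\mathbb R^N$. We work in one of two settings, each with a basic integrand $F_0$ and a countable family $\mathcal S$ of seminorms.

**(I)** $n\ge3$, $N\ge2$, $F_0(\xi):=|\xi|^2$. The family $\mathcal S$ consists of the seminorms $[v]=\|v^i\|_2$, $1\le i\le N$.

**(II)** $n\ge2$, $N\ge6$, $F_0(\xi):=|\xi|^2+|\xi|^{2n}+\Phi(|\xi|^2)$, where $\Phi$ is any entire function with nonnegative Taylor coefficients. Maps of finite energy are then Hölder continuous on $\overline\Omega$. The family $\mathcal S$ consists of the seminorms $[v]=|v^i(x)|$, $1\le i\le N$, $x\in\Omega\cap\mathbb Q^n$.

In setting (II), $F_0$ can exceed any given locally bounded function: take $\Phi(s)=c+\sum_k(s/k)^{m_k}$ with $c$ large and $(m_k)$ increasing fast enough.

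We use freely the weak lower semicontinuity of nonnegative convex integrals, and the following consequence of the theorems of Rellich and Morrey.

**(C)** *A sequence which is bounded in $H^1$, and on which $I_{F_0}$ is bounded, has a subsequence converging weakly in $H^1$ and in each seminorm of $\mathcal S$.*

By a *wall* we mean a nonnegative, convex, Lipschitz function $W$ on $\mathbb M$ which extends to an entire function on $\mathbb C^{N\times n}$. Finite sums of walls are walls. We write $\|W\|_R$ for the maximum of $|W|$ on the complex ball of radius $R$, and we set

$$e_W(u):=\|W(\nabla u)\|_1+\|W'(\nabla u)\|_2 .$$

The next result replaces a pointwise constraint on the gradient by a wall.

**Proposition 1.1.** *Let $\varepsilon,R>0$ and let $K\subset\mathbb M$ be a compact convex set containing $B_{4R}$. Let $\mathcal C$ be a weakly compact subset of $H^1$, no element $v$ of which satisfies $\nabla v\in K$ a.e. Then there is a wall $W$ such that*

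$$\|W\|_R\le\varepsilon,\qquad W+|W'|\le\varepsilon\ \text{ on }K,\qquad I_W>1/\varepsilon\ \text{ on }\mathcal C .$$

**Proof.** The function $\kappa(s):=\int_0^\infty re^{-(s-r)^2}dr$ is entire, and $|\kappa(s)|\le e^{-\operatorname{Re}(s^2)}$ when $\operatorname{Re}s\le0$. On the real line $\kappa'(s)=\int_{-\infty}^se^{-r^2}dr$, so $\kappa$ is convex and Lipschitz there, and $\kappa(s)\ge s_+/2$.

Let $(\ell_i)$ be a dense sequence in $\{\ell\in\mathbb M:\max_{\xi\in K}\ell\cdot\xi<1\}$. Then $|\ell_i|\le1/(4R)$, and $K=\{\xi:\ell_i\cdot\xi\le1\ \forall i\}$ by the bipolar theorem. Consider the walls

$$W_j(\xi):=\sum_{i\le j}\kappa\big(\lambda_j(\ell_i\cdot\xi-1)\big).$$

For complex $\xi$ with $|\xi|\le R$ we have $\operatorname{Re}\big((\ell_i\cdot\xi-1)^2\big)\ge1/2$. On $K$, each $\ell_i\cdot\xi-1$ is at most a negative constant. Hence we can choose $\lambda_j\ge j$ so that $W_j$ has the first two properties.

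If no $W_j$ had the third one, there would be $v_j\in\mathcal C$ with

$$\int_\Omega(\ell_i\cdot\nabla v_j-1)_+\le\frac2{j\varepsilon}\qquad(i\le j).$$

The weak limit $v\in\mathcal C$ of a subsequence would then satisfy $\nabla v\in K$ a.e., a contradiction. □

Given a convex function $F\ge F_0$ of class $C^1$, we set $E_F:=\{u\in H^1:I_F(u)<\infty\}$ and

$$d_F(u,v):=\|u-v\|_{H^1}+\|F(\nabla u)-F(\nabla v)\|_1,$$

$$d_F^*(u,v):=d_F(u,v)+\|F'(\nabla u)-F'(\nabla v)\|_2 .$$

We denote by $E_F^*$ the closure of the Lipschitz maps in $\{u\in E_F:F'(\nabla u)\in L^2\}$ for the distance $d_F^*$. For any wall $W$ one has

$$d^*_{F+W}(u,v)\le d_F^*(u,v)+e_W(u)+e_W(v). \tag{1.1}$$

**Lemma 1.2.** *The spaces $(E_F,d_F)$ and $(E_F^*,d_F^*)$ are complete. The polynomial maps with rational coefficients are dense in both.*

**Proof.** Completeness follows from that of $H^1$, $L^1$ and $L^2$, since the limits are identified along a subsequence whose gradients converge a.e.

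Let $u\in E_F$, let $c$ be the center of $\Omega$ and let $\lambda>1$. The map $\lambda u(c+(x-c)/\lambda)$ is defined near $\overline\Omega$. By Jensen's inequality, its mollifications of small radius have energy at most $\lambda^nI_F(u)$ on $\Omega$. We thus get maps $u_j\in C^\infty(\overline\Omega)$ with $u_j\to u$ in $H^1$, $\nabla u_j\to\nabla u$ a.e. and $\limsup I_F(u_j)\le I_F(u)$. The lemmas of Fatou and Scheffé give $d_F(u_j,u)\to0$.

If $u$ is Lipschitz, the gradients $\nabla u_j$ are uniformly bounded, so $d_F^*(u_j,u)\to0$ as well. Finally, the rational polynomial maps are dense in $C^1(\overline\Omega)$. □

We shall also use an elementary device. Given a ball of radius $r$ in $\mathbb R^{n-1}$, there is a radial $2$-Lipschitz map which sends it to its center and is the identity outside the concentric ball of radius $2r$. We say that this map *collapses* the ball.

## 2. The main results

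**Definition 2.1.** A map $u\in E_F$ is *rigid* if $I_F(u+\varphi)=\infty$ for every $\varphi\in H_0^1\setminus\{0\}$.

A rigid map is the unique minimizer of $I_F$ for its boundary values, on $\Omega$ and on every open subset of $\Omega$.

**Theorem 2.2.** *In each of the settings* (I) *and* (II) *there is a real analytic function $F:\mathbb M\to\mathbb R$, with $F-F_0$ nonnegative and convex, such that the rigid maps form a dense $G_\delta$ subset of $E_F$. Those which belong to $E_F^*$ form a dense $G_\delta$ subset of $E_F^*$.*

We deduce the theorem from the following approximation result.

**Proposition 2.3.** *In either setting, let $G$ be the sum of $F_0$ and a wall. Let $u_0$ be a polynomial map, $[\cdot]\in\mathcal S$ and $\varepsilon,R>0$. Then there are a Lipschitz map $w$ and a wall $W$ such that*

$$\|W\|_R\le\varepsilon,\qquad d^*_{G+W}(w,u_0)\le\varepsilon, \tag{2.1}$$

$$v\in w+H_0^1,\quad I_{G+W}(v)\le1/\varepsilon\quad\Longrightarrow\quad[v-w]<\varepsilon. \tag{2.2}$$

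**Proof of Theorem 2.2.** Let $(u_k,[\cdot]_k)_{k\ge1}$ be a sequence in which each pair made of a rational polynomial map and an element of $\mathcal S$ occurs infinitely often. Inductively, apply Proposition 2.3 to $G=F_{k-1}$, $u_k$, $[\cdot]_k$, $\varepsilon=2^{-k}$ and

$$R_k:=k+\sum_{l<k}\big(\|\nabla u_l\|_\infty+\|\nabla w_l\|_\infty\big).$$

Call $w_k,W_k$ the result and put $F_k:=F_{k-1}+W_k$.

The series $F:=F_0+\sum_kW_k$ converges locally uniformly on $\mathbb C^{N\times n}$. Thus $F$ is real analytic, and $F-F_0$ is nonnegative and convex. For $l>k$, Cauchy's estimate shows that $W_l$ and $|W_l'|$ are at most $2^{-l}$ on the values of $\nabla u_k$ and $\nabla w_k$. As in (1.1), it follows that

$$d_F^*(w_k,u_k)\le5\cdot2^{-k}. \tag{2.3}$$

For an integer $m\ge1$ and $[\cdot]\in\mathcal S$, let $O(m,[\cdot])$ be the set of $u\in E_F$ such that

$$v\in u+H_0^1,\quad I_F(v)\le m\quad\Longrightarrow\quad[v-u]<1/m .$$

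The intersection of these countably many sets is exactly the set of rigid maps.

Each of them is open. Indeed, suppose that $\tilde u_j\to u$ in $E_F$ and that $v_j\in\tilde u_j+H_0^1$ satisfy $I_F(v_j)\le m$ and $[v_j-\tilde u_j]\ge1/m$. Applying (C) to both sequences, we get $v\in u+H_0^1$ with $I_F(v)\le m$ and $[v-u]\ge1/m$. So the complement of $O(m,[\cdot])$ is closed in $E_F$. As $d_F\le d_F^*$, its trace on $E_F^*$ is closed too.

Since $F\ge F_k$, (2.2) shows that $w_k\in O(m,[\cdot]_k)$ whenever $2^k\ge m$. By (2.3) and Lemma 1.2, $O(m,[\cdot])$ is dense in $E_F$ and its trace is dense in $E_F^*$. Baire's theorem gives the conclusion. □

In proving Proposition 2.3 we may assume $R\ge\|\nabla u_0\|_\infty$. It is also enough to obtain (2.1) and the conclusion of (2.2) with $10\varepsilon$ in place of $\varepsilon$. We write $x=(t,x')$, with $x'\in\Omega':=(0,1)^{n-1}$.

We begin with setting (I), where a map can be changed by a large amount near a line at a small cost. One component is given its maximal slope along thin tubes, which fixes it there. Its transversal gradient then selects a transport equation, which fixes another component.

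**Proof of Proposition 2.3 in setting (I).** We may assume $[v]=\|v^1\|_2$. Only the first two components of $u_0$ will be changed. The $i$-th row of $\xi\in\mathbb M$ is denoted by $\xi^i=(p^i,q^i)\in\mathbb R\times\mathbb R^{n-1}$.

*Step 1: the form of $w$.* Fix finitely many points $x_k'\in\Omega'$ such that each point of $\Omega'$ is within $\varepsilon/R$ of one of them. Call *cutoff* a continuous function $\Omega'\to[0,1]$, with finitely many affine pieces, which equals $1$ near each $x'_k$. Since $n-1\ge2$, points have zero capacity. Hence there are cutoffs of arbitrarily small $H^1$ norm supported in arbitrarily small neighborhoods of the $x_k'$.

Given a cutoff $\zeta$, put

$$u_1^2:=(1-\zeta)u_0^2+4R\,t\,\zeta,\qquad L:=\|\nabla u_1^2\|_\infty+5R .$$

Then $\partial_tu_1^2\le4R$. Let $r\le\varepsilon/R$ be so small that the balls $B(x_k',2r)$ are disjoint and contained in $\{\zeta=1\}$. Put $D_k:=B(x_k',r)$ and $T_k:=(0,1)\times D_k$. Let $\pi$ collapse all the balls $D_k$, and set $u_1^1(t,x'):=u_0^1(t,\pi(x'))$. Then $|\nabla u_1^1|\le2R$, and on $T_k$ we have

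$$u_1^1=g_k(t):=u_0^1(t,x_k'),\qquad u_1^2=4Rt .$$

Outside the tubes $T_k$ we take $w=u_1$. In $T_k$ we take

$$w^1:=g_k(t+\tau(x')),\qquad w^2:=4Rt+L\,\theta(x').$$

Here $\tau$ is a cutoff supported in the balls $B(x_k',r/2)$, and $\theta$ is a $1$-Lipschitz function vanishing outside $\bigcup_kD_k$. Both are specified below.

If $\zeta$, then $r$, then $\tau$ are taken small enough, $\|w-u_0\|_{H^1}$ is as small as we wish, whatever $\theta$ is. The function $d_G^*(\cdot,u_0)$ is continuous on $H^1$, because $G'$ is continuous with linear growth. We can therefore fix $\zeta$ and $r$ so that, for all $\tau$ small enough and all $\theta$,

$$d_G^*(w,u_0)\le\varepsilon,\qquad\|w^1-u_1^1\|_2\le\varepsilon. \tag{2.4}$$

*Step 2: the first wall.* Let $T^\circ$ be the union of the shells $(0,1)\times\{r/2<|x'-x_k'|<r\}$, and let

$$K_1:=\{\xi:|\xi^1|\le4R,\ |\xi|\le3L\}.$$

If $\nabla v\in K_1$ a.e. and $v^1=u_1^1$ on $T^\circ$, then $v^1-u_1^1$ is $6R$-Lipschitz and vanishes within $\varepsilon/R$ of each point. Thus $|v^1-u_1^1|\le6\varepsilon$.

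Consequently Proposition 1.1 applies to $K_1$ and to the weakly compact set of those $v$ for which

$$I_G(v)\le1/\varepsilon,\quad v^1=u_1^1\text{ on }T^\circ,\quad\|v^1-u_1^1\|_2\ge7\varepsilon,\quad\textstyle\int_\Omega v^i=0\ \ (i\ge2).$$

Let $W_1$ be the wall it provides. Since adding constants does not change the energy,

$$I_{G+W_1}(v)\le1/\varepsilon,\quad v^1=u_1^1\text{ on }T^\circ\quad\Longrightarrow\quad\|v^1-u_1^1\|_2<7\varepsilon. \tag{2.5}$$

Outside the support of $\tau$ we have $\nabla w\in K_1$. On this support $|\nabla w|\le C(1+|\nabla\tau|)$, with $C$ independent of $\tau$ and $\theta$. As $W_1$ is Lipschitz, we can now fix $\tau$ so that (2.4) holds and $e_{W_1}(w)\le3\varepsilon$ for every $\theta$.

*Step 3: the choice of $\theta$.* Up to a null set, $\bigcup_kD_k$ is a finite disjoint union of open sets $O_j$ on which $\nabla\tau$ has a constant value $\gamma_j$. As $n-1\ge2$, we can choose for each $j$ an orthonormal basis of $\mathbb R^{n-1}$ so that the sets $V_j$, made of the basis vectors and their opposites, are pairwise disjoint.

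Write $O_j$ as a countable union of nonoverlapping cubes with edges parallel to the $j$-th basis. On each cube let $\theta$ be the distance to the boundary of that cube, and let $\theta=0$ elsewhere. Then $\theta$ is $1$-Lipschitz and $\nabla\theta\in V_j$ a.e. in $O_j$. The map $w$ is now fixed.

For $\mu>0$ let $K_2$ be the compact convex set defined by

$$|\xi|\le1/\mu,\qquad p^2\le4R,\qquad e\cdot q^2+\mu\,|q^1-p^1\gamma_j|\le L\quad\text{for all }j\text{ and }e\in V_j .$$

For $\mu$ small, $K_2$ contains $B_{4R}$ and almost every value of $\nabla w$. Only the last constraint needs checking, so fix $e\in V_j$. At almost every point where $\nabla_{x'}w^2=Le$, we have $x'\in O_j$ and $\nabla_{x'}w^1=\partial_tw^1\,\gamma_j$. At almost every other point, and on $B_{4R}$, the quantity $e\cdot q^2$ is at most a constant smaller than $L$.

*Step 4: the second wall.* Suppose that $\varphi\in H_0^1$ and $\nabla(w+\varphi)\in K_2$ a.e. Then $\varphi$ is Lipschitz and vanishes on $\partial\Omega$. In $T_k$ we have $\partial_t\varphi^2\le0$, so $\varphi^2=0$ there. The last constraint then gives

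$$\nabla_{x'}\varphi^1=\partial_t\varphi^1\,\nabla\tau\quad\text{a.e. in }T_k .$$

Hence $\varphi^1(s-\tau(x'),x')$ is locally independent of $x'$ on the open set where $x'\in D_k$ and $0<s-\tau(x')<1$.

Take $(s,x')\in T^\circ\cap T_k$, so that $\tau(x')=0$. Move $x'$ along a segment toward $x_k'$, where $\tau=1$, until $\tau$ first takes the value $s$. The point $(s-\tau(x'),x')$ then reaches the face $t=0$. Therefore $\varphi^1=0$ on $T^\circ$.

Since $w^1=u_1^1$ on $T^\circ$, relations (2.4) and (2.5) show that no element of the weakly compact set

$$\{v\in w+H_0^1:I_{G+W_1}(v)\le1/\varepsilon,\ [v-w]\ge8\varepsilon\}$$

has its gradient a.e. in $K_2$. Let $W_2$ be the wall given by Proposition 1.1 for this set and $K_2$, and put $W:=W_1+W_2$. Then $\|W\|_R\le2\varepsilon$, and (1.1) gives $d^*_{G+W}(w,u_0)\le10\varepsilon$. Finally, the hypothesis of (2.2) implies $[v-w]<8\varepsilon$. □

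In setting (II) the perturbation must be uniformly small, so no component can keep a large slope across the cube. We use instead a self-locking mechanism with three complex components. The second component oscillates at maximal speed, which leaves the first one no freedom to move. As long as the first one does not move, the third one acts as a delay line and forces the second one to repeat its previous oscillation. The direction of oscillation turns slowly and so records the position along the line. This is what allows an arbitrary background $u_0$.

**Lemma 2.4.** *Let $n\ge2$ and $N\ge6$. Let $u_0$ be a polynomial map, $x_0\in\Omega$ and $R>0$. There are uniformly Lipschitz maps $w_\eta$, defined for small $\eta>0$ with $1/\eta\in\mathbb N$, such that $w_\eta=u_0$ outside a tube of radius $10\eta$ and the following holds. For each $\eta$ there is a compact convex set $K\supset B_{4R}$ with $\nabla w_\eta\in K$ a.e., such that any Lipschitz map $v$ with $\nabla v\in K$ a.e. and $v=w_\eta$ on the face $t=0$ satisfies*

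$$v^i(x_0)=w_\eta^i(x_0)\qquad(1\le i\le6).$$

**Proof.** Translate the variable $x'$ so that $x_0$ lies on the line $x'=0$. Write $x'=(y,x'')$, the variable $x''$ being absent when $n=2$. We identify the first six components with $\mathbb C^3$. Subscripts $1,2,3$ denote complex components, and a dot denotes the real scalar product of $\mathbb C$.

Below, $\delta>0$ is a small absolute constant. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants, independent of $\delta$ and $\eta$.

*Step 1: the construction.* Choose $M$ so large that $\delta M\ge4R+2\|\nabla u_0\|_\infty$. We also require that the curve $b:[0,1]\to\mathbb C^3$, given by the first six components of $M^{-1}u_0(t,0)$, has its first three derivatives bounded by $\delta$. Set

$$\nu(t):=(-1)^{\lfloor t/\eta\rfloor}e^{\mathrm it},\qquad\omega:=-e^{-\mathrm i\eta},\qquad\Psi(t):=\frac1{1-\omega}\int_{t-\eta}^t\nu(s)\,ds .$$

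Since $\nu(t-\eta)=\omega\nu(t)$, we have

$$\Psi'=\nu,\qquad\Psi(t-\eta)=\omega\Psi(t),\qquad|\Psi|\le\eta .$$

Let $J_1:=(-\eta,0)$, $J_2:=(0,\eta)$, $J_3:=(\eta,2\eta)$ and $J:=[-\eta,2\eta]$. Let $e_1,e_2,e_3$ be the cube roots of unity. As their sum is zero, there is a Lipschitz function $\Theta$, vanishing outside $J$, with $\Theta'=e_l$ on $J_l$.

Denote by $\bar y$ the projection of $y$ onto $[0,\eta]$. Put $\chi(s):=\min\{1,(3-|s|)_+\}$, $\rho(x'):=\chi(y/\eta)\chi(|x''|/\eta)$, and

$$U(x):=\rho(x')\,\big(\Theta(y),\ \Psi(t),\ \Psi(t-\bar y)\big).$$

Then $|\nabla U|\le C$. For $p,q\in\mathbb C^3$ define

$$L_1(p,q):=p_3-p_2,\qquad L_2(p,q):=p_3+q_3,\qquad L_3(p,q):=p_3-\omega p_2 .$$

We have $\partial_tU_1=0$ everywhere. For $y\in J_l$ we have

$$\partial_yU_1=\rho e_l,\qquad\partial_yU_2=0,\qquad L_l(\partial_tU,\partial_yU)=0,\qquad\partial_yU_3=0\ \text{ if }l=3. \tag{2.6}$$

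Let $\pi$ collapse the ball $|x'|\le5\eta$, which contains the support of $\rho$. Extending $U$ by zero components, define

$$w(x)=w_\eta(x):=u_0(t,\pi(x'))+MU(x).$$

Let $K$ be the closed convex hull of $B_{\delta M}$ and of the values $\nabla w(\tilde x)$, where $\tilde x$ ranges over the points with $\rho>0$ near which $U$ is smooth. Then $\nabla w\in K$ a.e.

*Step 2: inequalities valid on $K$.* Fix a point $x=(t,y,x'')$ near which $U$ is smooth, with $y\in J_l$ and $|x''|<2\eta$. Thus $\rho=1$ near $x$. Let $S(t)$ be the inverse of the real linear map $p\mapsto p+(\mathrm i\nu(t)\cdot p_2)\,b''(t)$ of $\mathbb C^3$. Explicitly,

$$S(t)p=p-(\mathrm i\nu(t)\cdot p_2)\,c(t),\qquad c:=\frac{b''}{1+\mathrm i\nu\cdot b_2''}, \tag{2.7}$$

and $|c|+|c'|\le C\delta$ between consecutive jumps of $\nu$.

Given $\xi\in\mathbb M$, let $p,q\in\mathbb C^3$ be the first two columns of $M^{-1}(\xi-\nabla w(x))$, restricted to the first six rows. Set

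$$P:=S(t)p,\qquad\alpha:=-\nu(t)\cdot P_2,\qquad\beta:=-e_l\cdot q_1 .$$

We claim that for every $\xi\in K$,

$$|P_1|\le C\delta\alpha,\qquad|q_2|\le C\beta,\qquad|L_l(P,q)|\le C\beta+C\delta\alpha,\qquad|q_3|\le C\beta\ \text{ if }l=3. \tag{2.8}$$

The quantities $P,q,\alpha,\beta$ are affine in $\xi$, so (2.8) defines a closed convex set. It is therefore enough to check the generators of $K$.

If $\xi\in B_{\delta M}$, then $P=-\partial_tU(x)+O(\delta)$ and $q=-\partial_yU(x)+O(\delta)$. Hence $\alpha,\beta\ge1/2$, $P_1=O(\delta)$ and $|P|+|q|\le C$, which gives (2.8).

Now let $\xi=\nabla w(\tilde x)$, with $\tilde x=(\tilde t,\tilde y,\tilde x'')$ and $\tilde\rho:=\rho(\tilde y,\tilde x'')>0$. Put

$$s:=\tilde t-t,\qquad P^0:=\partial_tU(\tilde x)-\partial_tU(x),\qquad D:=-\nu(t)\cdot P_2^0 .$$

Then $p=P^0+b'(\tilde t)-b'(t)$ and $q=\partial_yU(\tilde x)-\partial_yU(x)$. Since $\nu(\tilde t)=\pm e^{\mathrm is}\nu(t)$ with $|s|<1$, we have

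$$D=1\mp\tilde\rho\cos s,\qquad\mathrm i\nu(t)\cdot P_2^0=\pm\tilde\rho\sin s .$$

With the lower sign, $D\ge1$. With the upper sign, $D\ge\max\{1-\tilde\rho,\ s^2/3\}$, and so $|s-\tilde\rho\sin s|\le CD$. In both cases Taylor's formula gives

$$b'(\tilde t)-b'(t)=(\mathrm i\nu(t)\cdot P_2^0)\,b''(t)+O(\delta D).$$

It follows that $P=P^0+O(\delta D)$. Hence $\alpha\ge D/2$ and $P=P^0+O(\delta\alpha)$. As $P_1^0=0$, the first inequality in (2.8) holds.

If $\tilde y\in J_l$, then (2.6) gives $\beta=1-\tilde\rho\ge0$, $q_2=0$, $L_l(P^0,q)=0$, and $q_3=0$ when $l=3$. If $\tilde y\notin J_l$, then $e_l\cdot\partial_yU_1(\tilde x)\le0$, so $\beta\ge1$, while $|P|+|q|\le C$. In both cases the other inequalities follow, and the claim is proved.

*Step 3: propagation.* Let $v$ be as in the statement, and let $\varphi$ consist of the first six components of $(v-w)/M$. For almost every $x''$ with $|x''|<2\eta$, relations (2.8) hold a.e. in $(0,1)\times J$ with $p=\partial_t\varphi$ and $q=\partial_y\varphi$. Fix such an $x''$.

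Assume that $\varphi=0$ on $\{k\eta\}\times J$, as is the case for $k=0$. We show that $\varphi=0$ on the rectangle $\mathcal R:=[k\eta,(k+1)\eta]\times J$. Induction on $k$ and continuity in $x''$ will then prove the lemma.

Extend $\nu$ and $S$ by continuity from $(k\eta,(k+1)\eta)$ to its closure. On $\mathcal R$ set

$$z:=S(t)\varphi,\qquad m:=\max_{\mathcal R}|z_2| .$$

The map $z$ is Lipschitz and vanishes on the left side of $\mathcal R$. By (2.7) and (2.8) we have $|\varphi_2|\le2m$ and

$$\partial_tz=P+O(\delta m),\qquad\partial_yz=q+O(\delta\beta).$$

Therefore, almost everywhere in the layer $y\in J_l$,

$$0\le\alpha\le-\nu\cdot\partial_tz_2+C\delta m,\qquad0\le\beta\le-2e_l\cdot\partial_yz_1, \tag{2.9}$$

$$|\partial_tz_1|\le C\delta(\alpha+m),\qquad|\partial_yz_2|\le C\beta,\qquad|\partial_yz_3|\le C\beta\ \text{ if }l=3, \tag{2.10}$$

$$|L_l(\partial_tz,\partial_yz)|\le C\beta+C\delta(\alpha+m). \tag{2.11}$$

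We integrate these inequalities along almost every segment in three directions. The resulting bounds on $z$ hold everywhere by continuity.

On horizontal segments, (2.9) and $|\nu'|=1$ give $\int\alpha\,dt\le Cm$. By (2.10), $|z_1|\le C\delta m$ on $\mathcal R$.

On vertical segments, (2.9) then gives $\int_J\beta\,dy\le C\delta m$. So the oscillations of $z_2(t,\cdot)$ on $J$ and of $z_3(t,\cdot)$ on $J_3$ are at most $C\delta m$. Integrating (2.11) over $[k\eta,t]\times J_3$, we get

$$\frac1\eta\int_{J_3}|z_3-\omega z_2|(t,y)\,dy\le C\delta m .$$

Consequently

$$|z_3(t,\eta)-\omega z_2(t,\eta)|\le C\delta m. \tag{2.12}$$

Finally, let $\Gamma$ be the segment with direction $(1,1)$ joining the left side of $\mathcal R$ to $(t,\eta)$. It lies in the layer $J_2$. In (2.9), write $\partial_tz_2=(\partial_t+\partial_y)z_2-\partial_yz_2$ and $\partial_yz_1=(\partial_t+\partial_y)z_1-\partial_tz_1$. Using (2.10), we obtain

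$$\int_\Gamma\alpha\le Cm+C\int_\Gamma\beta,\qquad\int_\Gamma\beta\le C\delta m+C\delta\int_\Gamma\alpha .$$

Both integrals are finite. For $\delta$ small it follows that $\int_\Gamma\alpha\le Cm$ and $\int_\Gamma\beta\le C\delta m$. Then (2.11) with $l=2$ gives $|z_3(t,\eta)|\le C\delta m$.

Together with (2.12) and the bound on the oscillation of $z_2$, this yields $m\le C\delta m$. For $\delta$ small we conclude that $m=0$. Hence $z_1=z_2=0$ and $\alpha=\beta=0$.

By (2.11), $\partial_tz_3=0$ in the layers $J_1$ and $J_3$, so $z_3=0$ there. In the layer $J_2$, $z_3$ is constant along segments with direction $(1,1)$. Each of these starts on the left side of $\mathcal R$ or on the line $y=0$. Thus $z=0$, and so $\varphi=0$, on $\mathcal R$. □

**Proof of Proposition 2.3 in setting (II).** After permuting the components, we have $[v]=|v^1(x_0)|$ for some $x_0\in\Omega$. The gradients of the maps $w_\eta$ of Lemma 2.4 are uniformly bounded, and they differ from $\nabla u_0$ on sets whose measure tends to $0$. So we can fix $\eta$ such that $w:=w_\eta$ satisfies $d_G^*(w,u_0)\le\varepsilon$. Let $K$ be the corresponding convex set.

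By (C), the set

$$\{v\in w+H_0^1:I_G(v)\le1/\varepsilon,\ [v-w]\ge\varepsilon\}$$

is weakly compact. By Lemma 2.4, none of its elements has its gradient a.e. in $K$. The wall $W$ given by Proposition 1.1 therefore satisfies $\|W\|_R\le\varepsilon$ and (2.2). Since $\nabla w$ and $\nabla u_0$ take their values in $K$, (1.1) gives $d^*_{G+W}(w,u_0)\le5\varepsilon$. □

The proof of Theorem 2.2 is now complete. In the two corollaries below, $F$ is the integrand it provides, so that $F''\ge2\,\mathrm{Id}$. A *minimizer* is a map $u\in E_F$ which minimizes $I_F$ on $u+H_0^1$.

**Corollary 2.5.** *The minimizers which are Lipschitz on no nonempty open set are dense in $E_F$ and in $H^1$. In setting* (II) *they are Hölder continuous and are also dense in $C(\overline\Omega;\mathbb R^N)$.*

**Proof.** If a rigid map were Lipschitz on a ball, adding a smooth map supported in that ball would keep the energy finite, which is impossible. The density assertions follow from Theorem 2.2, since $E_F$ contains the polynomial maps and, in setting (II), convergence in $E_F$ implies uniform convergence. □

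Thus no proper closed subset of these spaces contains all the minimizers. By contrast, minimizers in the plane are smooth when $F$ is smooth and uniformly convex and $F''$ is bounded [11].

We now return to formulas (0.1) and (0.2). Put $g(h):=\int_\Omega F(h)$ for $h\in L^2(\Omega;\mathbb M)$, and let $A:=\nabla:H_0^1\to L^2(\Omega;\mathbb M)$. For $u\in E_F$ put $f_u(\varphi):=g(\nabla u+A\varphi)$.

**Corollary 2.6.** *There is a dense $G_\delta$ subset of $E_F^*$, which is also dense in $E_F$, each element $u$ of which has the following properties:*

a) *$u$ is a minimizer and $F'(\nabla u)\in L^2$;*

b) *the distribution $\operatorname{div}F'(\nabla u)$ vanishes on no nonempty open subset of $\Omega$;*

c) *$\partial f_u(0)=H^{-1}$, whereas $A^*\partial g(\nabla u)=\{-\operatorname{div}F'(\nabla u)\}$.*

**Proof.** Let $B\subset\Omega$ be an open ball. The elements of $E_F^*$ which solve (0.1) in $B$ form a closed set. If this set had an interior point, it would contain a polynomial map $u$ together with $u+\varphi$ for some nonzero $\varphi\in C_c^\infty(B;\mathbb R^N)$. This would give

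$$0=\int_B\big(F'(\nabla u+\nabla\varphi)-F'(\nabla u)\big)\cdot\nabla\varphi\ge2\int_B|\nabla\varphi|^2,$$

which is absurd. Remove these closed sets, for all balls with rational center and radius, from the set of rigid elements of $E_F^*$. What remains is a dense $G_\delta$ subset of $E_F^*$ on which a) and b) hold. It is dense in $E_F$ by Lemma 1.2.

For a rigid map, $\operatorname{dom}f_u=\{0\}$, so $\partial f_u(0)=H^{-1}$. The field $F'(\nabla u)\in L^2$ belongs to $\partial g(\nabla u)$ by convexity. It is the only element of this set, as one sees by differentiating $g$ along bounded fields supported in the sets $\{|\nabla u|\le k\}$. □

**Remark 2.7.** Let $u$ be as in Corollary 2.6 and let $x^*\in H^{-1}$ be arbitrary. The limiting chain rule [13, Theorem 2.2] provides fields $h_j\to\nabla u$ in $L^2$, with $F'(h_j)\in L^2$, such that

$$g(h_j)\to g(\nabla u),\qquad\int_\Omega F'(h_j)\cdot(h_j-\nabla u)\to0,\qquad-\operatorname{div}F'(h_j)\to x^*\ \text{ in }H^{-1}.$$

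The stresses $F'(h_j)$ converge in measure to the same square integrable field $F'(\nabla u)$, whatever $x^*$ is. Thus the limit in that rule cannot be removed, even for autonomous, analytic, uniformly convex integrals.

**Remark 2.8.** Lemma 2.4 uses the boundary condition on one face only. In setting (II), the proofs of Proposition 2.3 and Theorem 2.2 therefore remain valid when $H_0^1$ is replaced by the space of $H^1$ maps vanishing on the face $x_1=0$. For the resulting integrand, a generic map of finite energy is determined among all maps of finite energy by its values on that face.

**Remark 2.9.** Theorem 2.2 is compatible with the positive results of [5] and [10]. If $I_F(su)<\infty$ for some $s>1$, convexity gives $I_F(u+\varphi)<\infty$ for all $\varphi\in C_c^\infty(\Omega;\mathbb R^N)$. Hence a rigid map never satisfies their assumption, and $F$ satisfies no doubling condition.

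Setting (II) has no scalar counterpart. Let $u$ be a real function of finite energy which is bounded on a ball with center $x_0$. Replace it on that ball by $\max\{u,\ c-L|x-x_0|\}$, with $c$ and then $L$ large. This produces a different function of finite energy with the same boundary values.

We do not know whether a result like Theorem 2.2 holds when $n=2$ and $2\le N\le5$, nor whether the bound $N\ge6$ in setting (II) can be lowered.
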